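# Decidable Fragments of the Reflexive Halpern–Shoham Logic over Arbitrary Countable Timelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of interval relations give a decidable fragment of the Halpern–Shoham logic under the reflexive semantics, with punctual intervals allowed. The answer is the same over the reals and over every class of countable linear orders whose sizes have no finite bound, even a class with no effective description. There are exactly four maximal decidable fragments: $\mathsf{A\bar AB\bar BL\bar L}$, $\mathsf{B\bar BD\bar DL\bar L}$ and their mirror images. Under the usual irreflexive semantics, all four are undecidable over the integers. Every fragment not contained in one of the four is undecidable already for Horn formulas.

## 1. Introduction

The subject of this paper is the interval temporal logic $\mathcal{HS}$ of Halpern and Shoham [1991] under the *reflexive semantics*, in which Allen's [1983] interval relations are defined with $\le$ in place of $<$. The logic has modal operators for the relations *After*, *Begins*, *Ends*, *During*, *Later*, *Overlaps* and their inverses, and it is undecidable. Three remedies are relevant here.

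- *Fewer relations.* Under the irreflexive semantics, the decidable fragments have been listed separately for finite, strongly discrete and dense orders [Bresolin et al. 2012a; 2012b; 2015], and the lists differ. The fragment $\mathsf{A\bar AB\bar B}$ is decidable, but not primitive recursive, over finite orders and $\mathbb Q$, and undecidable over $\mathbb N$, $\mathbb Z$ and $\mathbb R$ [Montanari et al. 2010b; 2014]. The fragment $\mathsf{B\bar BD\bar DL\bar L}$ is PSPACE-complete over $\mathbb Q$ [Montanari et al. 2015], while $\mathsf D$ alone is undecidable over finite and discrete orders [Marcinkowski and Michaliszyn 2014].

- *Reflexive relations.* Montanari et al. [2010a] proved that the reflexive $\mathsf D$ fragment is PSPACE-complete over finite orders. The full logic stays undecidable, by the methods developed for products of linear modal logics [Reynolds and Zakharyaschev 2001].

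- *Horn clauses.* Bresolin et al. [2017] showed that Horn formulas with diamonds are undecidable under both semantics. Horn formulas with boxes only are undecidable over discrete orders under the irreflexive semantics, but tractable over all linear orders under the reflexive one. They allowed all twelve relations, and proposed a classification by sets of relations as further work.

These results leave open how much the reflexive semantics gains in general, and whether the dependence of decidability on the timeline is caused by strict inequalities alone.

**Our contribution.** Call a set of interval relations *tame* if it is contained in one of
$$\mathsf{A\bar AB\bar BL\bar L},\qquad \mathsf{A\bar AE\bar EL\bar L},\qquad \mathsf{B\bar BD\bar DL\bar L},\qquad \mathsf{E\bar ED\bar DL\bar L}.$$
Of the 4096 sets, 196 are tame. A class of linear orders is *unbounded* if the sizes of its members have no finite bound. Finite orders count as countable.

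**Theorem 1.1 (reflexive semantics).** *Let $\mathcal R$ be a set of interval relations.*

(i) *If $\mathcal R$ is tame, then satisfiability of $\mathcal{HS}(\mathcal R)$-formulas, even with the universal modality, is decidable over every class of countable linear orders, and over $\mathbb R$.*

(ii) *If $\mathcal R$ is not tame, then satisfiability of $\mathcal{HS}(\mathcal R)$-formulas and satisfiability of $\mathcal{HS}_{horn}(\mathcal R)$-formulas are undecidable over every unbounded class of linear orders.*

By the Löwenheim–Skolem theorem, (i) also covers the classes of all linear, all discrete and all dense orders, and all well-orders. Table I compares the two semantics.

| Relations | Irreflexive semantics (known) | Reflexive semantics |
|---|---|---|
| $\mathsf{A\bar AB\bar BL\bar L}$ | undecidable over $\mathbb N,\mathbb Z,\mathbb R$; not primitive recursive over finite orders | decidable* (Thms. 3.5, 3.11); in EXPSPACE over finite orders (Thm. 3.12) |
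| $\mathsf{B\bar BD\bar DL\bar L}$ | undecidable over $\mathbb N,\mathbb Z$ and finite orders | decidable* (Thms. 3.10, 3.11); PSPACE-complete over finite orders (Thm. 3.12) |
| not tame | undecidable over the usual timelines | Horn formulas undecidable over every unbounded class (Thm. 4.2) |

*Table I. The asterisk means: over $\mathbb R$ and over every class of countable orders.*

Part (i) assumes nothing effective about the class. The algorithm uses a finite amount of information about it, which we show to exist. No such statement holds under the irreflexive semantics. There, $\mathsf B$ and the universal modality can say that the order has exactly $n$ points, so a non-recursive class of finite orders already gives undecidability.

The proofs rest on the following ideas.

- Reflexive satisfiability passes from an order to every order that maps onto it, and countable orders are well-quasi-ordered by such maps [Landraitis 1979]. So an arbitrary class can be replaced by one monadic second-order (MSO) sentence. This use of a well-quasi-order is in the spirit of Fine's [1971] treatment of the extensions of S4.3.
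- For $\mathsf{A\bar AB\bar B}$ we use quasimodels and runs, as in [Hodkinson et al. 2000]. The new difficulty is that every run consumes a point of the timeline. We express in MSO that finitely many copies of each point suffice. (Over finite orders and $\mathbb Q$, decidability of this fragment essentially follows from the irreflexive results above.)
- For $\mathsf{B\bar BD\bar DL\bar L}$ we compute an MSO definition of the countable orders over which a formula is satisfiable. The computation combines Shelah's [1975] condensation argument with the saturation method for well-structured systems [Finkel and Schnoebelen 2001].
- The minimal non-tame sets are known to be undecidable under the irreflexive semantics [Bresolin et al. 2014]. Those proofs force certain intervals to be unique, which is impossible here. We use three interlocking staircases instead.

## 2. Semantics and notation

An *interval* in a non-empty linear order $T$ is a pair $\langle x,y\rangle$ with $x\le y$. Following Venema [1990], we view it as a point in *column* $x$ and *row* $y$. It is related to $\langle x',y'\rangle$ by

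- $\mathsf A$ if $x\le y=x'\le y'$, and by $\mathsf L$ if $x\le y\le x'\le y'$;
- $\mathsf B$ if $x=x'\le y'\le y$, and by $\mathsf E$ if $x\le x'\le y'=y$;
- $\mathsf D$ if $x\le x'\le y'\le y$, and by $\mathsf O$ if $x\le x'\le y\le y'$.

The inverse of $\mathsf R$ is $\bar{\mathsf R}$, and $\mathsf U$ is the universal relation. Reversing time swaps $\mathsf A,\mathsf L,\mathsf O$ with their inverses, $\mathsf B$ with $\mathsf E$, and $\bar{\mathsf B}$ with $\bar{\mathsf E}$. So it suffices to treat one fragment from each mirror pair.

$\mathcal{HS}(\mathcal R)$ is the propositional modal language with $\langle\mathsf R\rangle$ and $[\mathsf R]$ for $\mathsf R\in\mathcal R$. Variables denote arbitrary sets of intervals. A *literal* is a variable, $\top$ or $\bot$, preceded by any number of these operators. As in [Bresolin et al. 2017], an $\mathcal{HS}_{horn}(\mathcal R)$-formula is a conjunction of literals (*initial conditions*) and *clauses* $[\mathsf U](\lambda_1\land\dots\land\lambda_k\to\lambda)$ built from literals.

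An *epimorphism* is a non-decreasing surjection $h\colon T'\to T$. If there is one, $T$ is a *quotient* of $T'$. A finite order is a quotient of every order with at least as many points. Every countable order is a quotient of $\mathbb Q$.

**Lemma 2.1.** *If $h\colon T'\to T$ is an epimorphism, then $\langle x,y\rangle\mapsto\langle hx,hy\rangle$ is a surjective p-morphism for all interval relations. Hence a formula satisfiable over $T$ is satisfiable over $T'$.*

*Proof.* Each relation says that three or four endpoints form a non-decreasing sequence, and $h$ preserves this. Conversely, given such a sequence in $T$ and non-decreasing preimages of some of its terms, we can choose preimages of the others so that the whole sequence is non-decreasing. ∎

The *regular* orders are generated from the one-point order by finite sums, $\omega$-powers $M+M+\cdots$, $\omega^*$-powers $\cdots+M+M$, and *shuffles*. A shuffle is a $\mathbb Q$-indexed sum of copies of finitely many orders, each occurring densely. We use the following facts.

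- **(F1)** MSO satisfiability over countable linear orders is decidable [Rabin 1969].
- **(F2)** An MSO sentence true in a countable linear order is true in a regular one [Shelah 1975; Carton et al. 2018].
- **(F3)** Countable linear orders are well-quasi-ordered by "is a quotient of" [Landraitis 1979; Camerlo et al. 2015, Theorem 21].
- **(F4)** Fix a quantifier depth and finitely many unary predicates. Then there are finitely many MSO theories of labelled linear orders, and the theory of a finite sum is determined by those of the summands [Shelah 1975].
- **(F5)** Satisfiability of first-order sentences with unary predicates over $(\mathbb R,\le)$ is decidable [Burgess and Gurevich 1985].

Finiteness of a subset of a linear order is MSO-definable. Over countable orders, MSO can also quantify over partitions into convex blocks, and hence over quotients. Indeed, the blocks can be 2-coloured so that they become the maximal monochromatic convex sets: colour adjacent blocks alternately, and use both colours inside every dense interval of blocks.

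## 3. Decidability of the tame fragments

### 3.1 Arbitrary classes of countable orders

Fix a class $\mathcal C$ of countable orders. By Lemma 2.1, we may assume that $\mathcal C$ is closed under quotients. Until Section 3.4, all orders are countable.

**Lemma 3.1.** *It is decidable whether an MSO sentence $\theta$ has a model in $\mathcal C$. If it does, it has a regular model in $\mathcal C$.*

*Proof.* For regular $M$, the property "$M$ is a quotient of $T$" is MSO-definable, by induction on $M$. A sum or a power is a quotient of $T$ iff $T$ splits into a corresponding sequence of convex sets that have the summands as quotients. A shuffle is a quotient of $T$ iff $\mathbb Q$ is.

By (F3), there are regular orders $M_1,\dots,M_r\notin\mathcal C$ such that every regular order outside $\mathcal C$ has one of them as a quotient. Let $\gamma$ say that no $M_i$ is a quotient. Then $\gamma$ holds throughout $\mathcal C$, and every regular model of $\gamma$ is in $\mathcal C$. Apply (F1) and (F2) to $\theta\land\gamma$. ∎

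A *thickening* of $T$ replaces each point by a non-empty finite chain. It is a thickening *outside* $K$ if the points of $K$ stay single.

**Lemma 3.2.** *There is a number $k$ such that every regular $M\in\mathcal C$ has a set $K$ of at most $k$ points for which all thickenings of $M$ outside $K$ are in $\mathcal C$.*

*Proof.* *Step 1.* We show by induction that every thickening of a regular $M$ is a quotient of a finite sum of copies of $M$, and of $M$ itself if $M$ is a power or a shuffle. For a power, apply the induction hypothesis to each summand. A shuffle has every countable order as a quotient. Any other $M$ is a finite sum of single points, powers and shuffles. So its thickening is a quotient of an order obtained from $M$ by finitely many doublings of one point. Finally, doubling a point of an order $U$ gives a quotient of $U+U$.

*Step 2.* Call a point of $T\in\mathcal C$ *critical* if doubling it gives an order outside $\mathcal C$. We claim that the number of critical points has a finite bound $k$.

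Otherwise, for each $n\ge1$, take $T_n\in\mathcal C$ with critical points $p_1<\dots<p_n$. Cut it into the segments $(-\infty,p_1]$, $[p_1,p_2],\dots,[p_n,\infty)$. By (F3) and Higman's lemma, there are $n<n'$ and an increasing assignment of segments of $T_{n'}$ to those of $T_n$, first to first and last to last, such that each segment of $T_n$ is a quotient of the one assigned to it.

Epimorphisms preserve endpoints. So they combine into one map, with each stretch of unassigned segments collapsed to some $p_i$. There is at least one such stretch, and it has at least two points. We may therefore map it onto two copies of $p_i$ instead. Thus $T_n$ with $p_i$ doubled is a quotient of $T_{n'}$, a contradiction.

*Step 3.* Write $M$ as a finite sum of powers, shuffles and single points, and let $F$ be the set of these single points. Call a vector of positive multiplicities on $F$ *allowed* if the corresponding thickening is in $\mathcal C$. Take a maximal $F'\subseteq F$ on which allowed vectors can be simultaneously arbitrarily large, and put $K=F\setminus F'$. By Step 1, all thickenings outside $K$ are in $\mathcal C$.

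By maximality, there is $N$ such that the allowed vectors equal to $N$ on $F'$ are bounded on $K$. In the thickening given by a maximal such vector, every point of $K$ yields a critical point. So $|K|\le k$. ∎

### 3.2 The fragment $\mathsf{A\bar AB\bar BL\bar L}$

The relations $\mathsf L$, $\bar{\mathsf L}$ and $\mathsf U$ are the compositions $\mathsf{AA}$, $\mathsf{\bar A\bar A}$ and $\mathsf{\bar A\bar AAA}$. So let $\varphi$ use only the diamonds for $\mathsf{A,\bar A,B,\bar B}$. Let $\Sigma$ consist of its subformulas, together with $\langle\bar{\mathsf B}\rangle\psi$ for each subformula $\langle\mathsf A\rangle\psi$. All conditions below refer to formulas in $\Sigma$.

A *type* is a subset of $\Sigma$ that respects the Boolean connectives and contains $\langle\mathsf B\rangle\psi$ and $\langle\bar{\mathsf B}\rangle\psi$ whenever it contains $\psi$. A *quasimodel* on $T$ gives each $y\in T$ a set $\Theta_y$ of types and a type $d_y\in\Theta_y$. We require that $\varphi$ belongs to one of these types, and that
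$$\langle\mathsf A\rangle\psi\in\tau\iff\langle\bar{\mathsf B}\rangle\psi\in d_y\qquad\text{for all }\tau\in\Theta_y.$$
A *node* is a pair $(y,\tau)$ with $\tau\in\Theta_y$. A *run born at $x$* chooses $\rho(y)\in\Theta_y$ for all $y\ge x$, with $\rho(x)=d_x$, so that

- $\langle\mathsf B\rangle\psi\in\rho(y)$ iff $\psi\in\rho(y')$ for some $y'\in[x,y]$;
- $\langle\bar{\mathsf B}\rangle\psi\in\rho(y)$ iff $\psi\in\rho(y')$ for some $y'\ge y$;
- $\langle\bar{\mathsf A}\rangle\psi\in\rho(y)$ iff $\psi$ belongs to a type in $\Theta_x$.

A model of $\varphi$ gives a quasimodel whose columns are runs: take for $\Theta_y$ the types in row $y$, and for $d_y$ the type of $\langle y,y\rangle$. Two runs through a common node can be *spliced*: following the first up to the node and the second afterwards gives a run.

**Lemma 3.3.** *Given a quasimodel on $T$, replace each $x\in T$ by a non-empty chain whose elements carry runs born at $x$. If every node lies on one of these runs, then $\varphi$ is satisfiable over the resulting order.*

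*Proof.* Label an interval with $\rho(y)$ if its left endpoint carries $\rho$ and its right endpoint is a copy of $y$. The row of any copy of $y$ shows exactly the types in $\Theta_y$. Indeed, $d_y$ labels its punctual interval, and every other node $(y,\tau)$ lies on a chosen run born strictly before $y$. The column of any copy of $y$ contains $\psi$ iff $\langle\bar{\mathsf B}\rangle\psi\in d_y$. Induction on formulas now shows that labels agree with truth. ∎

For $X\subseteq T$, a set of nodes is *$X$-thin* if it is covered by finitely many runs born outside $X$. Quasimodels, runs and sets of nodes are tuples of subsets of $T$. The next lemma shows that thinness is MSO-definable.

**Lemma 3.4.** *Let $n$ be the number of types. A set $W$ of nodes is $X$-thin iff $T$ splits into finitely many convex parts, over each of which $W$ is covered by at most $2n$ runs born outside $X$.*

*Proof.* Only necessity needs an argument. The *colour* of a type is the set of its formulas that begin with $\langle\mathsf B\rangle$, $\langle\bar{\mathsf B}\rangle$ or $\langle\bar{\mathsf A}\rangle$. A run $\rho$ changes colour finitely often. Suppose we replace some of its values, other than the first, by types of the same colour from the same rows. The result is again a run, provided that we keep a coinitial and cofinal set of the occurrences of each formula.

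Let the finite set $F_\rho$ consist of the birth point and the first and last occurrences of formulas, where these exist. The remaining requirements concern finitely many infinite monotone sequences. Passing to disjoint subsequences, we find disjoint sets $Y_1,Y_2$ such that it suffices to keep $\rho$ on $F_\rho\cup Y_1$, or on $F_\rho\cup Y_2$. Hence, for each $\tau$, two runs born with $\rho$ cover all nodes $(y,\tau)$ such that $y\notin F_\rho$ and $\tau$ has the colour of $\rho(y)$.

Now take finitely many runs that cover $W$. Split $T$ so that the points of the sets $F_\rho$ form singleton parts, and each $\rho$ is undefined or of constant colour on each part. Over any part, two runs cover all nodes of $W$ with a given type. ∎

**Theorem 3.5.** *Satisfiability of $\mathcal{HS}(\mathsf{A\bar AB\bar BL\bar L})$-formulas is decidable over every class $\mathcal C$ of countable orders.*

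*Proof.* Consider a quasimodel, a finite set $K$, and a run $\rho_z$ born at each $z\in K$. A node is *open* if it lies on no $\rho_z$. Its *sources* are the points outside $K$ at which a run through it is born. An open node with finitely many sources is *scarce*.

Take $k$ from Lemma 3.2. Let the MSO sentence $\chi$ say that there is a quasimodel in which a run is born at every point, and in which every $K$ with $|K|\le k$ admits runs $\rho_z$ such that:

(a) every open node has a source;

(b) for every finite $X\supseteq K$ there is a $K$-thin set $W$ such that $W'\setminus W$ is $X$-thin for every $K$-thin set $W'$ of scarce nodes.

We show that $\varphi$ is satisfiable over $\mathcal C$ iff $\chi$ has a model in $\mathcal C$. The theorem then follows from Lemma 3.1.

$(\Rightarrow)$ Take the quasimodel of a model, and let $\rho_z$ be column $z$. Every node lies on a column, which gives (a).

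For (b), let $W$ consist of the nodes on the columns in $X\setminus K$. We may assume that $W'$ lies on a single run $\rho$ and that there is a node $v\in W'\setminus W$. Every node of $W'\setminus W$ lies on a column outside $X$. Splicing such a column with $\rho$ at $v$ covers $W'$ from $v$ onwards. For a node of $W'\setminus W$ before $v$, splicing shows that its column is born at a source of $v$. As $v$ is scarce, only finitely many such columns occur.

$(\Leftarrow)$ By Lemma 3.1, $\chi$ has a regular model $M\in\mathcal C$. Take $K$ from Lemma 3.2 and the runs $\rho_z$ for it. Exhaust $M$ by finite sets $K=X_0\subseteq X_1\subseteq\cdots$, and take $W_j$ for $X_j$ by (b).

Every scarce node $v$ lies in some $W_j$. Indeed, once $X_j$ contains all its sources, $\{v\}$ is $K$-thin but not $X_j$-thin. We choose the following runs:

- the runs $\rho_z$, and one run born at each point outside $K$;
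- finitely many runs born outside $K$ that cover $W_0$;
- for each $j$, finitely many runs born outside $X_j$ that cover the scarce nodes of $W_{j+1}\setminus W_j$;
- for the $j$th node in an enumeration of the open non-scarce nodes, a run through it born outside $X_j$.

These runs cover all nodes. Finitely many are born at each point, and exactly one at each point of $K$. By Lemma 3.3, $\varphi$ is satisfiable over a thickening of $M$ outside $K$, and this thickening is in $\mathcal C$. ∎

### 3.3 The fragment $\mathsf{B\bar BD\bar DL\bar L}$

Here $\mathsf U$ is the composition $\mathsf{\bar DD}$. Write $\varphi$ with diamonds only. Let $\Sigma$ consist of its subformulas, together with $\langle\mathsf D\rangle\psi$ and $\langle\bar{\mathsf B}\rangle\langle\mathsf D\rangle\psi$ for each subformula $\langle\mathsf L\rangle\psi$. Note that $\langle\bar{\mathsf B}\rangle\langle\mathsf D\rangle\psi$ holds in column $x$ iff $\psi$ holds somewhere in a column $x'\ge x$.

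A *cut* is an initial segment of $T$. Cuts form a complete chain under inclusion, with extremes $\pm\infty$. For a point $y$ and a cut $a$, we write $y<a$ if $y\in a$, and $a<y$ otherwise. For $Y\subseteq T$, $\sup Y$ is the least cut above $Y$ and $\inf Y$ is the greatest cut below $Y$. A cut *splits* a set that has points on both sides of it. The *pattern* of a tuple of cuts records the order relations among its members and $\pm\infty$.

We scan a model from left to right. A *state* $s$ is a tuple of cuts with coordinates $c$ and $f_\psi,g_\psi,\ell_\psi,\bar\ell_\psi$ for $\psi\in\Sigma$. Here $c$ is the current position. The cuts $f_\psi$ and $g_\psi$ record how high $\psi$ occurs to the left of $c$ and how low it occurs to the right. The remaining cuts serve $\mathsf L$ and $\bar{\mathsf L}$.

Let $s,s'$ be states with $c\le c'$ and the same $\ell_\psi,\bar\ell_\psi$. A *strip from $s$ to $s'$* labels the intervals $\langle x,y\rangle$ with $c<x<c'$ by subsets of $\Sigma$ that respect the Boolean connectives. Let $Y_\psi$ be the set of right endpoints of its *$\psi$-intervals*, those whose label contains $\psi$. We require:

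- **(s1)** $f'_\psi=\max(f_\psi,\sup Y_\psi)$ and $g_\psi=\min(g'_\psi,\inf Y_\psi)$.
- **(s2)** For $\mathsf R\in\{\mathsf{B,\bar B,D,\bar D}\}$, the formula $\langle\mathsf R\rangle\psi$ labels $\langle x,y\rangle$ iff some $\mathsf R$-successor in the strip is a $\psi$-interval, or $\mathsf R=\mathsf D$ and $g'_\psi<y$, or $\mathsf R=\bar{\mathsf D}$ and $y<f_\psi$.
- **(s3)** $\langle\bar{\mathsf L}\rangle\psi$ labels $\langle x,y\rangle$ iff $\bar\ell_\psi<x$. If $\langle\mathsf L\rangle\psi\in\Sigma$, then it labels $\langle x,y\rangle$ iff $y<\ell_\psi$, and $\langle\bar{\mathsf B}\rangle\langle\mathsf D\rangle\psi$ does so iff $x<\ell_\psi$.

Write $S(s,s')$ if there is such a strip. Induction on formulas shows that $\varphi$ is satisfiable over $T$ iff $S(s,s')$ holds for some states with
$$c=f_\psi=-\infty,\quad c'=g'_\psi=+\infty,\quad \bar\ell_\psi=g_\psi\quad(\psi\in\Sigma),\qquad g_\varphi\ne+\infty.\tag{1}$$

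Strips admit two operations.

*Pulling back.* An epimorphism $h\colon T'\to T$ turns a strip from $s$ to $s'$ into one from $h^{-1}s$ to $h^{-1}s'$, with $h^{-1}Y_\psi$ in place of $Y_\psi$. This follows from Lemma 2.1.

*Gluing.* Take a labelling of the columns between $c$ and $c'$, and cuts $f_\psi,g'_\psi,\ell_\psi,\bar\ell_\psi$. Let $Y_\psi[a,b]$ be the set $Y_\psi$ computed from the columns between $a$ and $b$. For $c\le a\le c'$, let $s(a)$ be the state with position $a$ and
$$f_\psi(a)=\max(f_\psi,\sup Y_\psi[c,a]),\qquad g_\psi(a)=\min(g'_\psi,\inf Y_\psi[a,c']).\tag{2}$$
Partition the columns into any number of convex blocks. Then the labelling is a strip from $s(c)$ to $s(c')$ iff each block, lying between cuts $a$ and $b$, is a strip from $s(a)$ to $s(b)$. Indeed, an interval in a later block is a $\mathsf D$-successor of $\langle x,y\rangle$ iff it ends at or before $y$, and symmetrically for $\bar{\mathsf D}$. In particular, $S$ is transitive.

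A strip is *flat* if the label of $\langle x,y\rangle$ depends only on $y$. Strips with at most one column are flat, and MSO can quantify over flat strips.

Now let $R\subseteq S$ be defined by an MSO formula, uniformly over countable orders. An *$R$-path* is a sequence of at most $2|\Sigma|+1$ consecutive steps, each a pair in $R$ or a flat strip. It can be glued into a strip containing its flat steps. A convex set of columns of a strip is *good* if $R(s(a),s(b))$ holds whenever $a\le b$ lie between its infimum and its supremum, inclusive. We shall enlarge $R$ until every strip is good. The first tool is an MSO approximation of infinite sequences of tuples.

**Lemma 3.6.** *From an MSO formula $\theta(\bar a,\bar b)$ on two tuples of cuts of equal length, one can compute an MSO formula $\theta^\infty(\bar a,\bar b)$ with the following properties. Here all sequences are monotone in each coordinate.*

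(a) *If $\theta^\infty(\bar a,\bar b)$, then some sequence $\bar a=\bar a^0,\bar a^1,\dots$ with limit $\bar b$ satisfies $\theta(\bar a^n,\bar a^{n+1})$ for all $n$.*

(b) *If a sequence with limit $\bar b$ satisfies $\theta(\bar a^n,\bar a^m)$ for all $n<m$, then $\theta^\infty(\bar a^n,\bar b)$ holds for some $n$.*

*Proof.* A *track* is a constant or strictly monotone $\omega$-sequence of cuts. It is coded by its first cut, its limit, and the union of every second block between consecutive cuts. Given one track for each coordinate, a *choice* $\bar u$ picks one cut from each track, and $\bar u^+$ picks the next ones. Call $\bar u$ *aligned* if $(\bar u,\bar u^+)$ has the same pattern as for the initial choice.

Let $\theta^\infty(\bar a,\bar b)$ say that there are tracks from $\bar a$ with limit $\bar b$ such that, for every aligned $\bar u$, the choice $\bar u^+$ is aligned and $\theta(\bar u,\bar u^+)$ holds. Then (a) is immediate.

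For (b), pass to a subsequence in which each coordinate is a track. Group the non-constant coordinates by limit and direction. Thinning further, we arrange that within a group all cuts of $\bar a^n$ strictly precede those of $\bar a^{n+1}$, in the direction of the group. We also arrange that $T$ is a finite sum of parts, with each group staying strictly inside its own part.

By Ramsey's theorem, we may assume that the following do not depend on $n<m$: the pattern of $(\bar a^n,\bar a^m)$, and the theory of each part labelled with these cuts, up to the quantifier depth of $\theta$. A choice $\bar u$ is then aligned iff, within each group, its cuts have the same index. This property passes to $\bar u^+$, and it implies $\theta(\bar u,\bar u^+)$ by (F4). ∎

**Lemma 3.7 (limit rule).** *From $R$ one can compute an MSO-definable $R^\omega\subseteq S$ with the following property. Let $a<b$ be cuts within a strip, with no last point between them. If the columns between $a$ and $b'$ form a good set whenever $a<b'<b$, then $R^\omega(s(a'),s(b))$ for some $a\le a'<b$.*

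*Proof.* Extend states by further cuts $p=(p_\psi)_{\psi\in\Sigma}$. Let $\theta((s,p),(s',p'))$ say that some $R$-path from $s$ to $s'$ has, for every $\psi$ with $p_\psi\ne+\infty$, a flat step with $\inf Y_\psi\le p_\psi$. Let $R^\omega(s,t)$ say that $\theta^\infty((s,p),(t^*,p^*))$ holds for some $p$ and $p^*$. Here $t^*$ is $t$ with each of its cuts $g_\psi$ replaced by $g^*_\psi=\min(g_\psi,p^*_\psi)$.

Suppose $R^\omega(s,t)$. Lemma 3.6(a) gives extended states $(s^n,p^n)$ and strips from $s^n$ to $s^{n+1}$. The coordinates $c$ and $f_\psi$ of $t$ are the suprema of those of the $s^n$, as gluing requires. Let $\iota_n$ be the infimum of the right endpoints of the $\psi$-intervals in the strips from the $n$th onwards. By (s1), $g^n_\psi=\min(g^*_\psi,\iota_n)$. Since $\iota_n\le p^m_\psi$ for all $m\ge n$, we have $\iota_n\le p^*_\psi$. Hence $g^n_\psi=\min(g_\psi,\iota_n)$, and the strips glue into one from $s$ to $t$.

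For the stated property, put $p^*_\psi=\sup_{a\le a'<b}\inf Y_\psi[a',b]$. By (2), $g_\psi(a')$ tends to $\min(g_\psi(b),p^*_\psi)$ as $a'$ tends to $b$. If $p^*_\psi=+\infty$, let all $p^n_\psi$ be $+\infty$. Otherwise, let the $p^n_\psi$ be non-increasing with limit $p^*_\psi$, each lying immediately below a point $y>p^*_\psi$.

Single columns with $\inf Y_\psi\le p^n_\psi$ occur cofinally below $b$. So we can choose cuts $a_n$ increasing to $b$ with such a column between $a_n$ and $a_{n+1}$, for every $\psi$. Lemma 3.6(b) applies to the sequence $(s(a_n),p^n)$. ∎

Exchanging left with right and $f_\psi$ with $g_\psi$ gives a relation $R^{\omega^*}$ for limits on the left.

For dense sums, call $c$ and the $f_\psi$ *forward* coordinates, and $c$ and the $g_\psi$ *backward* coordinates. Let $R^\eta(s,t)$ say that one can declare $c$ and some of the $f_\psi,g_\psi$ *moving*, and give each moving coordinate $i$ a convex *region* $Z_i$, so that:

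- **(d1)** Every region has $\mathbb Q$ as a quotient, any two regions are equal or disjoint, and no cut of $s$ or $t$ splits a region.
- **(d2)** If $i$ is not moving, then $s_i=t_i$. Otherwise $s_i\le\inf Z_i$, with equality for backward $i$, and $\sup Z_i\le t_i$, with equality for forward $i$.
- **(d3)** For every moving $i$ there is a sample. If $i$ is $f_\psi$ or $g_\psi$, this sample has a flat step containing a $\psi$-interval that ends in $Z_i$, called its *witness*.

Here a *sample* is an $R$-path from some $u$ to some $v$ such that:

- $u_c<v_c$, and $u_i=v_i=s_i$ for all non-moving $i$;
- $\inf Z_i<u_i\le v_i<\sup Z_i$ for all moving $i$;
- among the coordinates sharing a region, the forward ones have the least value in $u$ and the backward ones have the greatest value in $v$.

The *hull* of a sample in a region is the set of points between that least and that greatest value. It may be empty. In $Z_c$ it is the set of columns of the sample. The relation $R^\eta$ is MSO-definable.

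**Lemma 3.8.** $R^\eta\subseteq S$.

*Proof.* Partition $\mathbb Q$ into dense sets: one for each sample in (d3), and one set of *fillers*. Obtain $T'$ from $T$ by replacing each region $Z$ with $Z'=\sum_{q\in\mathbb Q}H_q$. For a non-filler $q$, the summand $H_q$ is a copy of the hull in $Z$ of the sample of $q$. For a filler $q$, it is empty if $Z=Z_c$, and a single point otherwise. The non-empty summands are dense. So the part of $Z'$ over any open interval of $\mathbb Q$ has every countable order as a quotient.

Enumerate the non-fillers as $q_1,q_2,\dots$. Choose epimorphisms $h_n\colon T'\to T$ that are the identity outside the regions. Within each region, $h_n$ maps $H_{q_n}$ identically onto the hull, and maps the parts below and above $H_{q_n}$ onto the parts below and above the hull.

We can also ensure that the right endpoint $y$ of the witness has a preimage in some $H_q$ with $|q-q_n|<1/n$. If $y$ is not in the hull, send a nearby non-empty summand on the appropriate side to $y$, and map the parts on either side of that summand separately.

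Pull back the sample of $q_n$ along $h_n$. The columns of the resulting strips partition $Z'_c$. We check that their end states are those given by (2).

A non-moving $f_\psi$ keeps its value in $s$, since no strip has $\sup Y_\psi$ above it. For a moving $f_\psi$, the strip at $q_n$ starts with $f_\psi$ immediately below $H_{q_n}$. In the strips to its left, all $\psi$-intervals end below this cut. Their witnesses end arbitrarily close to it, because the sample for $f_\psi$ occurs densely and $1/n\to0$. So (2) gives exactly this cut. In the same way, it gives $\sup Z'_{f_\psi}$ at the right end of $Z'_c$. The coordinates $g_\psi$ are symmetric.

Thus $S(s,t)$ holds over $T'$, where $s$ and $t$ make sense by (d1). Also by (d1), there is an epimorphism $T\to T'$ that is the identity outside the regions and maps each $Z$ onto $Z'$. Pulling back along it gives $S(s,t)$ over $T$. ∎

**Lemma 3.9 (dense rule).** *Suppose the columns of a strip are partitioned into an infinite, densely ordered family of good convex blocks. Then there are blocks $j_0<j_1$ with the following property. If $J'$ is a non-empty convex set of blocks between $j_0$ and $j_1$ with no first or last member, then the states at the two ends of $\bigcup J'$ are related by $R^\eta$.*

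*Proof.* Let $u^j$ and $v^j$ be the states before and after block $j$. For an infinite convex set $J$ of blocks, say that coordinate $i$ is *below* coordinate $i'$ on $J$ if $v^j_i\le u^{j'}_{i'}$ for all $j,j'\in J$. After finitely many shrinkings of $J$, every pair $(i,i')$ has this property either on $J$ or on no infinite convex subset of $J$. In the second case, looking at the blocks between $j$ and $j'$ gives
$$v^j_{i'}<u^{j'}_i\qquad\text{for all }j<j'\text{ in }J.\tag{3}$$

Declare $i$ moving if it is not below itself. The other coordinates are constant on $J$. If neither of two coordinates is below the other, then both are moving, by (3) applied to three blocks.

Take any $j_0<j_1$ in $J$ and any $J'$ as in the statement. For moving $i$, let $Z_i$ be the set of points between $\inf_{j\in J'}u^j_i$ and $\sup_{j\in J'}v^j_i$. Identify two points of $Z_i$ if only finitely many cuts $u^j_i$ separate them. By (3), the quotient is dense without endpoints, so it is $\mathbb Q$.

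If neither of two coordinates is below the other, their regions coincide by (3). If one is below the other, their regions (where defined) are disjoint, and neither region is split by the values of the other coordinate at the ends of $J'$. This gives (d1). Condition (d2) follows from (2).

Every block $j\in J'$ is a sample. Indeed, $u^j_i=\sup_{j'<j}v^{j'}_i$ for forward $i$, and $v^j_i=\inf_{j'>j}u^{j'}_i$ for backward $i$. Now (3) gives the required inequalities. Finally, a moving $f_\psi$ or $g_\psi$ increases strictly between any two blocks of $J'$. By (2), some block in between contains a $\psi$-interval that ends in the region of this coordinate. That block is good, so we can make the column of this interval a flat step of its path. This gives (d3). ∎

**Theorem 3.10.** *From an $\mathcal{HS}(\mathsf{B\bar BD\bar DL\bar L})$-formula $\varphi$ one can compute an MSO sentence true in exactly those countable orders over which $\varphi$ is satisfiable. Hence satisfiability is decidable over every class of countable orders.*

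*Proof.* The *closure* of a relation between states consists of all pull-backs of its pairs. It preserves inclusion in $S$. It also preserves MSO-definability, since MSO can quantify over quotients.

Let $R_0$ be the relation given by flat strips. Let $R_{n+1}$ be the closure of
$$R_n\ \cup\ (R_n\circ R_n)\ \cup\ R_n^\omega\ \cup\ R_n^{\omega^*}\ \cup\ R_n^\eta .$$
Triples $(T,s,t)$ are well-quasi-ordered by pulling back: there are finitely many patterns, and for a fixed pattern we apply (F3) to the finitely many segments between the cuts. So the increasing chain of closed sets $R_n$ stabilises at some $R\subseteq S$. By (F1), we can detect when this happens.

It remains to show that $S\subseteq R$. Take a strip, and call two columns equivalent if the closed interval between them is good. Single columns are good and $R$ is transitive, so this is an equivalence relation with convex classes. Each class is good, by Lemma 3.7 and its mirror image. By transitivity, no two classes are adjacent.

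Suppose there is more than one class, and take $j_0<j_1$ from Lemma 3.9. A convex set of columns from the classes $j_0$ to $j_1$ consists of at most two parts of classes and at most one union of classes with no first or last member. So these columns form a good set, although they meet different classes. This is a contradiction. Hence there is only one class, and the strip is good.

Thus $R=S$, and (1) gives the required sentence. Decidability follows from Lemma 3.1. ∎

### 3.4 The reals and finite orders

**Theorem 3.11.** *The fragments of Theorems 3.5 and 3.10 are decidable over $\mathbb R$.*

*Proof.* *The first fragment.* We claim that $\varphi$ is satisfiable over $\mathbb R$ iff some quasimodel on $\mathbb R$ has a run born at every point and a run through every node. Necessity is clear.

For sufficiency, choose a run through each node in a rational row, and let $X$ be the countable set of their birth points. A node $(y,\tau)$ with $\tau\ne d_y$ lies on a run born before $y$. Splicing in a rational row, we find a run through it born in $X$. Replace each point of $X$ by a copy of $[0,1]$. The order is still isomorphic to $\mathbb R$, and it has room for one run per node. Lemma 3.3 applies.

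The existence of a run with a given birth point and a given node is first-order expressible. We quantify over the boundedly many points where the colour changes, together with the birth point and the row of the node. We specify the types at these points and the colours on the open pieces they delimit. We then require that

- the colours evolve monotonically, have the correct $\langle\bar{\mathsf A}\rangle$-formulas, and are available in every row of their pieces;
- in the first piece with $\langle\mathsf B\rangle\psi$, the formula $\psi$ belongs to the specified type (for a point) or to coinitially many available types of that colour (for an open piece), and symmetrically for $\langle\bar{\mathsf B}\rangle\psi$.

These requirements can be met simultaneously, using disjoint sequences of witnesses. Now apply (F5).

*The second fragment.* Every cut of $\mathbb R$ other than $\pm\infty$ lies immediately below or above a point. So tuples of cuts of a fixed length fall into finitely many first-order definable orbits under automorphisms. By (F5), every existential MSO relation on cuts can be effectively rewritten as a first-order one.

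This applies to the conditions on flat strips. It also applies to $\theta^\infty$ for first-order $\theta$, because by completeness it is first-order that a set codes a track. Lemmas 3.6 and 3.7 hold over $\mathbb R$ with the same proofs.

We change $R^\eta$ as follows. Regions must be non-empty open intervals, instead of having $\mathbb Q$ as a quotient. In a sample, the moving forward cuts of $u$ must lie immediately below a point, and the moving backward cuts of $v$ immediately above one. Each hull is replaced by the closed interval between the real numbers at which its two bounding cuts lie. Finally, we require one further *generic* sample, all of whose hulls are single points.

In Lemma 3.8, index the sums by $\mathbb R$ and use no fillers. Give the generic sample to the irrationals, and distribute the other samples densely over the rationals. Every $Z'$, and its part over any open interval, is dense, complete, separable and without endpoints. So it is isomorphic to an open real interval. All the required maps can be taken to be isomorphisms, and gluing is checked as before.

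In Lemma 3.9, the regions have no endpoints, by (3). The moving forward cuts of $u^j$ are suprema of smaller cuts, so they lie immediately below points; the backward cuts are symmetric. The set $J'$ is dense and complete, hence uncountable. Only countably many blocks have a non-degenerate hull, so some block is generic.

The iteration in Theorem 3.10, without taking closures, now stabilises because there are finitely many orbits. The proof that $R=S$ is unchanged. ∎

**Theorem 3.12.** *Over finite orders, satisfiability is in EXPSPACE for $\mathsf{A\bar AB\bar BL\bar L}$ and PSPACE-complete for $\mathsf{B\bar BD\bar DL\bar L}$.*

*Proof.* For the first fragment, by Lemma 3.3, it suffices to find a finite quasimodel with a run born at every point and a run through every node. Over a finite order, being a run is a condition on the first value, consecutive values and the last value. So we guess the pairs $(\Theta_y,d_y)$, of exponential size, one at a time. We check that $d_y$ can start a run and that every other type has a predecessor. We also check that every type has a successor or, in the last row, can end a run.

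For the second fragment, join two patterns of states by an edge if a one-column strip over some finite order realises them. Edges can be checked in NP. It is enough to keep the point of the column, one point in each non-empty segment between the cuts, and the extreme points of each $Y_\psi$.

Two states over finite orders with the same pattern have a common finite pull-back, obtained by taking the longer of each pair of corresponding segments. So every path in the graph is realised by a strip. By (1), satisfiability is therefore reachability in a graph with vertices of polynomial size. Hardness holds already for $\mathsf D$ [Montanari et al. 2010a]. ∎

## 4. Lower bounds

### 4.1 Methodology

A set of relations is not tame iff it contains $\mathsf O$ or $\bar{\mathsf O}$, or meets both $\{\mathsf{B,\bar B}\}$ and $\{\mathsf{E,\bar E}\}$, or meets both $\{\mathsf{A,\bar A}\}$ and $\{\mathsf{D,\bar D}\}$. Up to time reversal, there are six minimal such sets. For each we define an operator $\Diamond$, with dual $\Box$.

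1. For $(\mathsf H,\mathsf V)=(\mathsf E,\mathsf B)$, $(\bar{\mathsf E},\bar{\mathsf B})$ or $(\bar{\mathsf E},\mathsf B)$, let $\Diamond=\langle\mathsf H\rangle\langle\mathsf V\rangle$.
2. For $\mathsf{AD}$ and $\mathsf{A\bar D}$, let $\Diamond=\langle\mathsf D\rangle$ and $\Diamond=\langle\bar{\mathsf D}\rangle$, respectively.
3. For $\mathsf O$, let $\Diamond=\langle\mathsf O\rangle\langle\mathsf O\rangle$.

In every case there are $\le_1,\le_2\in\{\le,\ge\}$ such that $\Diamond$ ranges from $\langle x,y\rangle$ over exactly the intervals $\langle x',y'\rangle$ with $x\le_1x'$ and $y'\le_2y$. We call this set the *cone* of $\langle x,y\rangle$. In Case 3, for instance, every $\langle x',y'\rangle$ with $x\le x'$ and $y\le y'$ is reached through $\langle x,y'\rangle$.

Certain variables will be called *tokens*. We first write the reduction using $\Diamond$ and two further devices:

- a *column demand* $p\leadsto q$, meaning that a column containing the token $p$ also contains $q$;
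- *marks* $\mathsf{col}_p$ and $\mathsf{row}_p$, true along the column and the row of each occurrence of $p$.

We then implement these devices in each case. No token is ever required to be unique.

### 4.2 Machines

A *machine* consists of a finite set $\Gamma$, distinct elements $e_0,\mathit{yes},\mathit{no}\in\Gamma$, and a function $\delta\colon\Gamma^2\to\Gamma$. Its computation is
$$e_n=\delta(e_{n-1},e_{\lfloor n/2\rfloor})\qquad(n\ge1).$$
It *accepts* if $\mathit{yes}$ occurs with no earlier $\mathit{no}$, and *rejects* if $\mathit{no}$ occurs with no earlier $\mathit{yes}$.

**Lemma 4.1.** *The accepting and the rejecting machines are recursively inseparable.*

*Proof.* A Turing machine on empty input is simulated by a deterministic automaton with a queue. The queue starts with one letter and is never empty, and each step removes one letter and appends at most two. Pad with a dummy letter, which is answered by two dummies with no change of state. Then step $n$ removes letter number $n$ and appends letters number $2n$ and $2n+1$.

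Let $e_n$ record the state after step $n$, the two appended letters and the parity of $n$; let $e_0$ record the initial letter as its second letter. Then $e_n$ is a function of $e_{n-1}$ and $e_{\lfloor n/2\rfloor}$. Use $\mathit{yes}$ and $\mathit{no}$ for the two halting states. It remains to recall that accepting and rejecting Turing machines are recursively inseparable. ∎

### 4.3 Undecidability

**Theorem 4.2.** *Let $\mathcal R$ be non-tame. From a machine one can compute an $\mathcal{HS}_{horn}(\mathcal R)$-formula that is satisfiable over a finite order if the machine accepts, and over no linear order if it rejects. The same holds for $\mathcal{HS}(\mathcal R)$ without the universal modality.*

By Lemma 2.1, a formula satisfiable over a finite order is satisfiable over every unbounded class. So Theorem 4.2 and Lemma 4.1 give Theorem 1.1(ii).

*Proof.* We use three *staircases*: a reader $r$, a clock $k$ and a writer $w$. The tokens are $\mathsf{start}$ and, for each staircase $u$, *phase* $i\in\mathbb Z_4$ and $e\in\Gamma$:

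- $N^u_i$, for a node of the staircase;
- $P^u_{i,e}$, for a node carrying $e$;
- $Q^u_{i,e}$, for the link from such a node to the next one.

We omit $[\mathsf U]$. Nested expressions are turned into Horn clauses with fresh variables. The staircases are generated by
$$\begin{gathered}\mathsf{start}\to P^u_{0,e_0},\qquad P^u_{i,e}\leadsto Q^u_{i,e}\quad(e\ne\mathit{yes}),\\ Q^u_{i,e}\to\Diamond N^u_{i+1},\qquad P^u_{i,e}\land\Diamond N^u_{i+1}\to\bot.\end{gathered}\tag{4}$$
A link can test for a mark in the rows or columns it spans, and pass a value to the next node:
$$\begin{aligned}\mathit{Row}^u_{i,e}(p)&=Q^u_{i,e}\land\Diamond(\mathsf{row}_p\land\Diamond P^u_{i,e}),\\ \mathit{Col}^u_{i,e}(p)&=Q^u_{i,e}\land\Diamond(\mathsf{col}_p\land\Diamond N^u_{i+1}),\\ \mathit{Put}^u_i(e)&=\Box(N^u_i\to P^u_{i,e}).\end{aligned}$$
There are three *channels* $(u,v,\kappa,\mathit{Test})$, each with a sender $u$ and a receiver $v$:
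$$(w,r,1,\mathit{Row}),\qquad(r,k,1,\mathit{Col}),\qquad(k,w,2,\mathit{Col}).$$
For each channel, all phases $i,j$ and all $e,e'\in\Gamma$, we take the clauses
$$\mathit{Test}^u_{i,e}(N^v_{\kappa(i+1)})\to\bot,\tag{5}$$
$$\mathit{Test}^v_{i,e}(N^u_j)\to\bot\qquad\text{if }i+1\not\equiv\kappa j\pmod 4,\tag{6}$$
$$\mathit{Test}^v_{i,e}(P^u_{j,e'})\to\mathit{Put}^v_{i+1}(e'')\qquad\text{if }i+1\equiv\kappa j\pmod 4.\tag{7}$$
Here $e''=\delta(e,e')$ for the first channel, and $e''=e'$ for the other two. Finally, we add
$$Q^w_{i,e}\to\mathit{Put}^w_{i+1}(e)\quad(i\text{ even}),\qquad P^r_{i,\mathit{no}}\to\bot\quad(\text{all }i).\tag{8}$$

In the next two claims, columns are compared by $\le_1$ and rows by $\le_2$.

**Claim 4.3.** *Suppose a model satisfies the clauses in (4)–(8) and has a set $G$ of intervals such that:*

- *(g1) $\mathsf{start}$ holds in $G$, and every occurrence of a token in the cone of a member of $G$ is in $G$;*
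- *(g2) the column demands of tokens in $G$ are met in $G$;*
- *(g3) if a token $p$ holds at $\langle x,y\rangle\in G$ and $\langle x',y'\rangle\in G$, then $\mathsf{col}_p$ holds at $\langle x,y'\rangle$ and $\mathsf{row}_p$ at $\langle x',y\rangle$, whenever these are intervals.*

*Then the machine does not reject.*

*Proof.* Node 0 of all three staircases is one occurrence of $\mathsf{start}$ in $G$. Suppose node $n$ of $u$ is at $\langle x_n,y_n\rangle$ and carries $e\ne\mathit{yes}$. By (4), we can choose link $n$ in its column, and node $n+1$ in the cone of the link. So $x_n\le x_{n+1}$. Node $n+1$ is not in the cone of node $n$, so $y_n<y_{n+1}$.

Thus both nodes are in the cone of link $n$. By (g3), the tests of this link succeed for every token of $G$ with row in $[y_n,y_{n+1}]$ or column in $[x_n,x_{n+1}]$, respectively. The required intermediate intervals exist: combine the row with $x_n$, or the column with the later of the right endpoints of the link and node $n+1$.

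For a channel, let $a_n$ and $b_n$ be the tested coordinates of the nodes of the sender and the receiver. We show that, as far as these nodes have been chosen,
$$b_{\kappa n-1}\le a_n\le b_{\kappa n},\tag{9}$$
where $b_{-1}=b_0=a_0$. Assume (9) for $n$. Then $b_{\kappa(n+1)}\ge a_n$, and (5) excludes $b_{\kappa(n+1)}\in[a_n,a_{n+1}]$. So $b_{\kappa n-1}\le a_{n+1}<b_{\kappa(n+1)}$. Therefore $a_{n+1}$ is spanned by a link $m$ of the receiver with $\kappa n\le m+1\le\kappa(n+1)$. By (6), $m+1\equiv\kappa(n+1)\pmod4$. Hence $m+1=\kappa(n+1)$, as required.

Now suppose that $r$ and $k$ have nodes $0,\dots,n$, with node $m$ carrying $e_m$. Suppose also that $w$ has nodes $0,\dots,2n$, with node $m$ carrying $e_{\lfloor m/2\rfloor}$. Let $e_n\ne\mathit{yes}$. We add four nodes in turn, using (7)–(9):

- node $2n+1$ of $w$ receives $e_n$;
- node $n+1$ of $r$ receives $\delta(e_n,e_{\lfloor(n+1)/2\rfloor})=e_{n+1}$, by reading node $n+1$ of $w$;
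- node $n+1$ of $k$ receives $e_{n+1}$;
- node $2n+2$ of $w$ receives $e_{n+1}$.

If the machine rejects, some node of $r$ therefore carries $\mathit{no}$, contrary to (8). ∎

**Claim 4.4.** *If the machine accepts, then (4)–(8) hold on a finite grid, with column demands and marks given their literal meaning.*

*Proof.* Let $m$ be least with $e_m=\mathit{yes}$. On the grid $\{0,\dots,4m\}^2$, put $\mathsf{start}$ and the three nodes numbered 0 at $(0,0)$. For $n\ge1$, put node $n$ at the following column and row:
$$r\colon(4n-2,\,2n)\ \ (n\le m),\qquad k\colon(4n-1,\,n)\ \ (n\le m),\qquad w\colon(2n,\,2n-1)\ \ (n\le2m).$$
Give each node the $P$-token described in Claim 4.3, and give it an $N$-token if $n\ge1$. Put link $n$ in the column of node $n$ and the row of node $n+1$.

The cone of a node contains no other node of its staircase, and the cone of link $n$ contains just nodes $n$ and $n+1$ of its staircase. So (4) and (8) hold, and each test detects exactly the marks that its link spans.

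In every channel, $b_{\kappa n-1}<a_n<b_{\kappa n}$ for $n\ge1$. Thus link $n$ of the sender spans only nodes $\kappa n,\dots,\kappa(n+1)-1$ of the receiver, which gives (5). Node $n\ge1$ of the sender is spanned only by link $\kappa n-1$ of the receiver, which gives (6) and (7). Node 0 triggers neither clause: it has no $N$-token, and it is spanned only by link 0, which has the wrong phase for (7). ∎

We place this grid in the finite order $\{o\}+X+\{z\}+Y$, with its columns in $X$ and its rows in $Y$, oriented according to $\le_1$ and $\le_2$. Marks extend along whole columns and rows. Every interval that lies between two grid points in the cone order is a grid point, so the clauses remain true. We call this the *intended model*.

It remains to implement demands and marks so that (g1)–(g3) follow and the intended model satisfies the new clauses. From now on, inequalities refer to the time order. The *root* is the interval $\langle o,o'\rangle$ at which the formula is evaluated.

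*Case 1.* Take the initial conditions $[\mathsf H]\mathsf{base}$ and $\langle\mathsf V\rangle\mathsf{start}$. Read $p\leadsto q$ as $\mathsf{base}\land\langle\mathsf V\rangle p\to\langle\mathsf V\rangle q$, and add
$$p\to[\mathsf V]\mathsf{col}_p,\qquad\langle\mathsf V\rangle p\to\mathsf{col}_p,\qquad p\to[\mathsf H]\mathsf{row}_p,\qquad\langle\mathsf H\rangle p\to\mathsf{row}_p.$$
Let $G$ be the cone of the root. For $\langle x,y\rangle\in G$, the interval $\langle x,o'\rangle$ satisfies $\mathsf{base}$, and its $\mathsf V$-successors are exactly the members of $G$ in column $x$. So (g1)–(g3) hold. In the intended model, the root is the grid point $(0,4m)$, and $\mathsf{base}$ holds at its $\mathsf H$-successors.

*Case 2.* Take the initial condition $\langle\mathsf A\rangle\langle\mathsf A\rangle\mathsf{start}$. Read $p\leadsto q$ as $\langle\mathsf A\rangle p\to\langle\mathsf A\rangle q$. With fresh variables $m_p$, add
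$$\langle\mathsf A\rangle p\to[\mathsf A]\mathsf{col}_p,\qquad p\to\langle\mathsf A\rangle m_p,\qquad\langle\mathsf A\rangle m_p\to\mathsf{row}_p.$$
For $\mathsf{A\bar D}$, also add the initial condition $[\mathsf A][\bar{\mathsf D}]\mathsf{off}$ and the clauses $\mathsf{off}\land p\to\bot$ for all tokens $p$. They ensure that no token holds at an interval containing $o'$.

Let $G$ consist of the intervals starting at or after $o'$. Then (g1)–(g3) hold, with the clauses for column $x$ applied at $\langle x,x\rangle$. In the intended model, the root is $\langle o,o\rangle$, $\mathsf{off}$ holds in column $o$, and $m_p$ holds at $\langle y,y\rangle$ for each row $y$ containing $p$.

*Case 3.* Here we do not have column marks for arbitrary tokens. However, (5)–(7) use them only in tests performed by the clock and for tokens of the clock. So we replace the clock by a chain of overlapping intervals. Call the remaining tokens *ordinary*.

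Take the initial conditions $[\mathsf O]\mathsf{off}$ and $\Diamond\mathsf{init}$, and read $p\leadsto q$ as
$$\Diamond\mathsf{sep}\land\langle\mathsf O\rangle p\to\langle\mathsf O\rangle q.$$
Add $\mathsf{off}\land\mathsf{init}\to\bot$ and $\mathsf{init}\leadsto\mathsf{start}$. For every ordinary token $p$, add
$$p\land\Diamond\mathsf{sep}\to\bot,\qquad\mathsf{sep}\land\Diamond p\to\bot,\tag{10}$$
$$p\to\langle\mathsf O\rangle m_p,\qquad\Diamond\mathsf{sep}\land\langle\mathsf O\rangle m_p\to\bot,\qquad\langle\mathsf O\rangle m_p\to\mathsf{row}_p.\tag{11}$$
For the clock, replace (4) by $\mathsf{init}\to Q^k_{0,e_0}$ and $Q^k_{i,e}\to\langle\mathsf O\rangle N^k_{i+1}$. Add $p\to\Diamond\mathsf{sep}$ for all its tokens, and $p\to[\mathsf O]\mathsf{col}_p$ for its $N$- and $P$-tokens. Redefine
$$\mathit{Col}^k_{i,e}(p)=Q^k_{i,e}\land\langle\mathsf O\rangle p,\qquad\mathit{Put}^k_i(e)=\langle\mathsf O\rangle P^k_{i,e}\land\langle\mathsf O\rangle Q^k_{i,e},$$
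omitting the last conjunct of $\mathit{Put}^k_i(e)$ when $e=\mathit{yes}$.

Consider any model, and let $\mathsf{init}$ hold at $\langle x_0,x_1\rangle$ in the cone of the root. Then $x_0>o'$, because of $\mathsf{off}$. A *separator* is a $\mathsf{sep}$-interval $\langle z,z'\rangle$ with $z\ge x_0$. There is at least one. Let $G$ consist of the intervals $\langle x,y\rangle$ with $x_0\le x<z$ and $z'<y$ for every separator.

By (10), an ordinary token with $x\le z$ or $y\ge z'$ has both $x<z$ and $z'<y$. Applying the demands at $\langle x,x\rangle$, we obtain (g1) and (g2) for ordinary tokens, with $\mathsf{start}$ in column $x_0$.

Next, let an ordinary $p$ hold at $\langle x,y\rangle\in G$, and let $\langle a,b\rangle$ be its $m_p$-witness, so that $a\le y\le b$. The middle clause of (11), applied at $\langle a,a\rangle$, puts $a$ beyond every column of $G$. So $\mathsf{row}_p$ holds at $\langle x',y\rangle$ for all these columns $x'$, as (g3) requires.

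Link 0 of the clock is $\langle x_0,x_1\rangle$. In general, take the right endpoint $x_{n+1}$ of link $n$ as the column of node $n+1$. The intervals demanded by link $n$ all contain $x_{n+1}$. Each chosen clock interval has a separator in its cone, so it ends before every row of $G$. Hence link $n$ detects all ordinary tokens of $G$ in the columns $[x_n,x_{n+1}]$. For the same reason, the marks of node $n\ge1$ hold in column $x_n$ at all rows of $G$. This is all that the proof of Claim 4.3 uses about the clock, so the machine does not reject.

In the intended model, the root is $\langle o,o\rangle$, $\mathsf{off}$ holds in column $o$, $\mathsf{sep}$ holds at $\langle z,z\rangle$, and $m_p$ is as in Case 2. Let $x_n$ be the columns of the clock in Claim 4.4. Move its nodes $n\ge1$ to $\langle x_n,x_n\rangle$ and its links to $\langle x_n,x_{n+1}\rangle$, delete its node 0, and put $\mathsf{init}$ at link 0.

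Now $\Diamond\mathsf{sep}$ holds exactly at the intervals ending at or before $z$. Such an interval has an $\mathsf O$-successor with a given ordinary token iff it contains a column of that token. Also, the $\mathsf O$-successors of $\langle x_n,x_n\rangle$ form exactly column $x_n$. So demands, marks and tests have the same values as in Claim 4.4, and all clauses hold.

*Removing the universal modality.* We have used the clauses only at intervals reached from the root by $\Box$ in Cases 1 and 3, and by $[\mathsf A][\mathsf A]\Box$ in Case 2. So these operators can replace $[\mathsf U]$. ∎

## 5. Conclusions and open problems

Under the reflexive semantics, a single decidability border serves the reals and all unbounded classes of countable orders. Restricting to Horn formulas, with boxes and diamonds allowed, does not move it. This settles, for the reflexive semantics and these timelines, the classification of $\mathcal{HS}_{horn}$ by sets of relations proposed by Bresolin et al. [2017].

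Our general algorithms go through MSO, and we have given complexity bounds only for finite orders.

**Question 1.** What is the complexity of the tame fragments over $\mathbb N$, $\mathbb Z$ and $\mathbb R$?

Countability is essential to our use of (F1)–(F3). Moreover, runs consume points, so the fragment $\mathsf{A\bar AB\bar B}$ may be sensitive to uncountable cardinalities.

**Question 2.** Does Theorem 1.1(i) hold for every class of linear orders?
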